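# Sparse Recovery from Linear Inequalities by Stochastic Block Bregman Projection: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic block Bregman projection (SBBP) method is motivated by a bilevel problem, but for linear inequalities it is only known to reach a feasible point. We ask how many Gaussian inequalities $Ax\le A\hat x$ it needs in order to converge to a sparse vector $\hat x\in\mathbb R^n$. In a sparse asymptotic regime we prove a sharp threshold at $2\Gamma\log n$ inequalities, where $\Gamma$ is an explicit functional of the magnitudes of $\hat x$. The threshold is the same for all block sizes and for the Polyak-like and block adaptive stepsizes. The bilevel problem has threshold $2\Gamma_0\log n$, where $\Gamma_0\le\Gamma$, with equality exactly when the nonzero entries of $\hat x$ have equal magnitude. We also prove a nonasymptotic recovery guarantee that is uniform over signals, with linear convergence for nonvanishing stepsizes. For $s$-sparse signals of bounded dynamic range, $O(s\log(en/s))$ inequalities suffice. In the worst case the method needs at least order $s^2$ inequalities, although the bilevel problem needs a number nearly linear in $s$.

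## 1 Introduction

A linear feasibility problem asks for a point satisfying $Ax\le b$, where $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. A sparse solution can be selected through

$$\min_{x\in\mathbb R^n}\ \psi(x)=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax\le b. \tag{1}$$

This is the consistent linear case of the bilevel model of Zhang, Chen, Wang and Zhang [1]. Their SBBP method specializes to a sparse Kaczmarz method with inequalities [1, Section 5.1].

For equations, the linearized Bregman and sparse Kaczmarz methods started at zero converge to the minimizer of $\psi$ over the solution set [2, 3]. They therefore inherit the recovery guarantees of the convex program [4]. For inequalities this link is lost. The methods of Hildreth and Bregman [5, 6] reach a constrained minimizer by allowing multipliers to decrease, whereas the multipliers of SBBP can only increase. Accordingly, the results of [1, 2, 3] give only feasibility for (1). Proposition 1 of [1] does reach the bilevel solution, but it requires a smooth $\psi$ and strongly convex deviation functions, and neither is available here.

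Nevertheless, in the experiments of [1, Section 6.1], where $A$ is Gaussian and $b=A\hat x$, the method recovers the sparse vector $\hat x$ to ten digits. All these experiments have $m\ge2n$. By Wendel's theorem [7], $m=2n$ is where the feasible set collapses to $\{\hat x\}$. For $m\le n$ the feasible set is a full-dimensional cone, and feasibility alone cannot explain recovery. This leads to our question:

*Does SBBP converge to $\hat x$ when $m\ll n$, and does it need more inequalities than problem (1)?*

We show that it does converge, and we determine how many more inequalities it needs.

The closest analysis we know is that of Osher, Ruan, Xiong, Yao and Yin [8], who study support recovery by linearized Bregman dynamics for noisy equations. We borrow their explicit scalar trajectory and the device of comparing with a run restricted to the true support, which also appears in [9]. Sparse recovery with inequality constraints has been studied for convex programs, for example with saturated or phaseless measurements [10, 11]. Those results do not describe the limit of a projection method. Our lower bound combines the monotonicity of the multipliers with an inradius estimate for Gaussian polytopes of the kind introduced by Gluskin [12].

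### 1.1 Contributions

- **Sharp threshold.** We locate the recovery threshold of SBBP, including its constant (Theorem 1). The threshold of (1) is smaller unless the signal has constant magnitude (Theorem 2 and Proposition 1). Between the two, $\hat x$ is the bilevel solution and SBBP does not converge to it.
- **Uniform recovery.** A single matrix with $O(\Gamma\log(en/\Gamma))$ rows works for all signals of complexity at most $\Gamma$, and the iterates stay sparse (Theorem 3).
- **Quadratic barrier.** Recovering every $s$-sparse signal requires order $s^2$ inequalities, even when $s$ is a power of $n$ (Theorem 4).

### 1.2 Organization

Section 2 collects notation and tools. Section 3 describes the model, the method and the functional $\Gamma$. Section 4 states the recovery theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

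### 2.1 Notation

The rows of $A$ are $a_i^T$, and $A_I$ is the submatrix of *columns* indexed by $I$. The matrix $\hat A$ is $A$ with normalized rows. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product and $\mathbf 1_J$ for the indicator vector of $J$. Positive parts, minima and inequalities act entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The signal $\hat x\ne0$ has support $S$ of size $s$ and smallest nonzero magnitude $|\hat x|_{\min}$. We set
$$\hat z=\hat x_S+\lambda\operatorname{sign}(\hat x_S)\in\mathbb R^S.$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 2.2 Convex analysis tools

Let $\mathcal S_\lambda(z)=\operatorname{sign}(z)\circ(|z|-\lambda)_+$. Then $\psi^*(z)=\frac12\|\mathcal S_\lambda(z)\|^2$, and $\nabla\psi^*=\mathcal S_\lambda$ is 1-Lipschitz. For $x=\mathcal S_\lambda(z)$, the Bregman distance to $\hat x$ is

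$$D^{z}_\psi(x,\hat x)=\psi^*(z)-\langle z,\hat x\rangle+\psi(\hat x)=\tfrac12\|x-\hat x\|^2+\sum_{j\in S}\big(\lambda|\hat x_j|-(z_j-x_j)\hat x_j\big). \tag{2}$$

If $b=A\hat x$, all constraints are active at $\hat x$. By the KKT conditions, $\hat x$ is then the unique solution of (1) if and only if some $y\in\mathbb R^m$ satisfies

$$y\ge0,\qquad -A_S^Ty=\hat z,\qquad \|A_{S^c}^Ty\|_\infty\le\lambda. \tag{3}$$

### 2.3 Probability results

We use the following standard facts [13, 14].

- **(F1)** The singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ lie within $\sqrt q+r$ of $\sqrt p$, with probability at least $1-2e^{-r^2/2}$.
- **(F2)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. Each of its tails at distance $r$ from the mean is at most $e^{-r^2/2}$.
- **(F3)** For $\epsilon\le1$, the unit sphere of $\mathbb R^d$ has an $\epsilon$-net of size at most $(3/\epsilon)^d$.
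- **(F4)** A uniform unit vector $u\in\mathbb R^d$ satisfies $\mathbb P(|u_1|>r)\le2e^{-dr^2/2}$.

We also use the inequalities of Bernstein and Doob, and symmetrization and contraction for empirical processes.

## 3 The recovery framework

### 3.1 The model and the method

**Assumption 1.** The entries of $A$ are independent standard Gaussian variables, and $b=A\hat x$.

Starting from $z_0=x_0=0$, SBBP for (1) reads

$$z_{k+1}=z_k-\frac{t_k}{\tau}\sum_{i\in J_k}\frac{(a_i^Tx_k-b_i)_+}{\|a_i\|^2}\,a_i,\qquad x_{k+1}=\mathcal S_\lambda(z_{k+1}). \tag{4}$$

The iteration is invariant under positive rescaling of the constraints, so it covers the normalized rows used in [1]. We have $z_k=-A^Ty_k$, where $y_0=0$ and

$$y_{k+1,i}=y_{k,i}+\frac{t_k}{\tau}\,\mathbf 1_{\{i\in J_k\}}\frac{(a_i^Tx_k-b_i)_+}{\|a_i\|^2}. \tag{5}$$

The multipliers $y_k$ are nonnegative and nondecreasing.

### 3.2 Sampling and stepsizes

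Put $\rho_k=\mathbf 1_{J_k}\circ(\hat A(x_k-\hat x))_+$ and $Q_k=\tau\|\rho_k\|^2/\|\hat A^T\rho_k\|^2$.

**Assumption 2.** The blocks $J_k\subseteq\{1,\dots,m\}$ are independent of each other and of $A$. They have size $\tau$, and $\mathbb P(i\in J_k)=\tau/m$ for every $i$. The stepsize is one of the following.

1. The block adaptive extrapolated stepsize $t_k=Q_k$.
2. The decreasing mirror stochastic Polyak stepsize (DecmSPS) with lower bound zero,
$$t_k=\beta_k\min\{Q_k/2,\ t_{k-1}/\beta_{k-1}\}.$$
Here $t_{-1}=\gamma_b>0$, $\beta_{-1}=\beta_0$, and $\beta_k\in(0,2]$ is deterministic and nonincreasing with $\sum_k\beta_k=\infty$.
3. A deterministic sequence $t_k\in(0,\tau]$ with $\sum_kt_k=\infty$.

If $\rho_k=0$, the iterate does not move and $Q_k$ is omitted from the minimum in rule 2.

Rules 1 and 2 are those of [1], written out for (4). Define the deterministic number $\bar t_k$ as $\tau$, $\beta_k\min\{\tau/2,\gamma_b/\beta_0\}$ and $t_k$ for the three rules respectively. Set $\eta_k=\bar t_k/(2n)$. Then $\eta_k\le\tau/(2n)$ and $\sum_k\eta_k=\infty$.

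**Lemma 1.** Let Assumption 2 hold, and let $A$ have full row rank.

(a) Suppose the singular values of $A$ lie in $[(1-\epsilon)\sqrt n,(1+\epsilon)\sqrt n]$ with $\epsilon\le0.01$. Then (5) has the form
$$y_{k+1}-y_k=\frac{2\eta_k}{\tau}\,\omega_k\circ\mathbf 1_{J_k}\circ(A(x_k-\hat x))_+,\qquad |\omega_{k,i}-1|\le7\epsilon. \tag{6}$$
This remains true if (5) and the stepsize rule are evaluated along any other sequence of points $x_k$.

(b) If $x_k\to\hat x$, then $y_k$ increases to a solution $y_\infty$ of (3). In particular, $\hat x$ solves (1).

### 3.3 The complexity of a signal

For $j\in S$ and $t\ge0$, let
$$w_j(t)=|\hat x_j|\min\{1,\ e^{\lambda/|\hat x_j|-t}\}.$$
This is the absolute error along the scalar flow $\zeta'=\hat x_j-\mathcal S_\lambda(\zeta)$, $\zeta(0)=0$; compare [8, (1.11)]. Note that $\int_0^\infty w_j\,dt=|\hat z_j|$.

**Definition 1.** For a standard Gaussian vector $g\in\mathbb R^S$, set
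$$\Gamma=\frac4{\lambda^2}\,\mathbb E\left(\int_0^\infty\langle g,w(t)\rangle_+\,dt\right)^2,\qquad \Gamma_0=\frac4{\lambda^2}\,\mathbb E\left(\int_0^\infty\langle g,w(t)\rangle\,dt\right)_+^2=\frac{2\|\hat z\|^2}{\lambda^2}.$$

The two quantities differ only in the position of the positive part. SBBP accumulates violations along its whole path, whereas (3) involves only the endpoint.

**Definition 2.** For integers $\ell\ge0$, define the shells
$$I_\ell=\{j\in S:\ 2^\ell\le1+\lambda/|\hat x_j|<2^{\ell+1}\}.$$
Let $N$ be the number of nonempty shells, $\Lambda_\ell=\|\hat z_{I_\ell}\|$, and $\Lambda=\sum_\ell\Lambda_\ell$.

Thus $\|\hat z\|\le\Lambda\le\sqrt N\|\hat z\|$ and $N\le2+\log_2(\|\hat x\|_\infty/|\hat x|_{\min})$.

**Proposition 1.**

(a) $\Gamma\ge\Gamma_0\ge2s$. Moreover, $\Gamma=\Gamma_0$ if and only if all nonzero entries of $\hat x$ have the same magnitude.

(b) $\Lambda^2/(8\pi e^2)\le\lambda^2\Gamma\le8e^2\Lambda^2$. In particular, if $\lambda\ge\|\hat x\|_\infty$, then $\Gamma$ is within absolute constant factors of $\big(\sum_\ell\sqrt{|I_\ell|}\big)^2$.

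## 4 Recovery analysis

### 4.1 The key assumption

In Theorems 1 and 2, the signal, $m$, $\lambda$ and the parameters of the method are deterministic and may depend on $n$.

**Assumption 3.** $N\log(m+s)=o(\log n)$ as $n\to\infty$.

For bounded dynamic range, this allows all $m,s\le n^{o(1)}$. It allows arbitrary magnitudes when $s=o(\log n/\log\log n)$ and $m$ is polylogarithmic in $n$. Theorems 3 and 4 do not use this assumption.

### 4.2 Sharp thresholds

**Theorem 1 (threshold of SBBP).** Let Assumptions 1–3 hold, and fix $\varepsilon\in(0,1)$.

(a) If $m\ge(1+\varepsilon)\,2\Gamma\log n$, then w.h.p. $x_k\to\hat x$ and every $x_k$ is supported in $S$.

(b) If $m\le(1-\varepsilon)\,2\Gamma\log n$, then w.h.p. $x_k$ does not converge to $\hat x$.

For comparison we record the threshold of the convex program. It follows from a standard dual certificate argument.

**Theorem 2 (threshold of the bilevel problem).** Let Assumptions 1 and 3 hold, and fix $\varepsilon\in(0,1)$. If $m\ge(1+\varepsilon)\,2\Gamma_0\log n$, then w.h.p. $\hat x$ solves (1). If $m\le(1-\varepsilon)\,2\Gamma_0\log n$, then w.h.p. it does not.

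**Corollary 1.** Let Assumptions 1 and 2 hold. Fix $\lambda$ and the nonzero entries of $\hat x$, and let $m/\log n\to\alpha$. If the magnitudes are not all equal, the interval $(2\Gamma_0,2\Gamma)$ is nonempty. For $\alpha$ in this interval, w.h.p. $\hat x$ is the bilevel solution and SBBP does not converge to it.

**Remark 1.** Theorem 1(b) concerns the limit of the method, so it is not enough to show that a wrong coordinate enters the support. The proof shows that $y_k$ becomes so large that no $y\ge y_k$ satisfies (3). From then on recovery is impossible, whatever blocks and positive stepsizes follow.

### 4.3 Uniform recovery

**Theorem 3 (uniform recovery and rate).** There are absolute constants $c_0,C_0>0$ with the following property. Let $K\in\{1,\dots,n\}$ satisfy
$$C_0K\log(en/K)\le m\le c_0n.$$
With probability at least $1-C_0e^{-c_0m}$, the Gaussian matrix $A$ is such that the following holds for all $\lambda>0$, all $\hat x$ with $\Gamma\le c_0K$, and all methods satisfying Assumption 2.

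There is an event $\Omega$ of sampling probability at least $1-3m/n$, and of probability one if $\tau=m$, on which every $x_k$ is $K$-sparse and $x_k\to\hat x$. Moreover,
$$\mathbb E\big[\|x_k-\hat x\|^2\,\mathbf 1_\Omega\big]\le2\psi(\hat x)\prod_{l<k}\left(1-\frac{\eta_l}{3+12\lambda/|\hat x|_{\min}}\right).$$

The rate is linear for rule 1, and for rule 2 with constant $\beta_k$.

Let $\Sigma_s$ be the set of nonzero vectors with at most $s$ nonzero entries and $\|\hat x\|_\infty\le\lambda$. On $\Sigma_s$ we have $\Gamma\le CNs\le Cs^2$. Hence order $s\log(en/s)$ inequalities suffice for bounded dynamic range, and order $s^2\log n$ suffice for all of $\Sigma_s$. The next theorem shows that the exponent 2 is necessary.

**Theorem 4 (quadratic barrier).** Let Assumptions 1 and 2 hold, with $m\le\sqrt n$ and $s\le n$.

(a) If $m/(s\log n)\to\infty$, then w.h.p. every $\hat x\in\Sigma_s$ solves (1) with $b=A\hat x$.

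(b) Consider rule 1, rule 3, or rule 2 with $\tau=1$. If $m\le s^2/300$, then w.h.p. there is an $\hat x\in\Sigma_s$ to which SBBP converges with sampling probability less than $3/4$. For $\tau=m$ the method is deterministic, so it does not converge to this $\hat x$.

## 5 Examples

**Example 1 (constant magnitude).** If $|\hat x_j|=a$ on $S$, both thresholds equal $4s(1+a/\lambda)^2\log n$. Here SBBP loses nothing to first order by never decreasing its multipliers.

**Example 2 (separated magnitudes).** Let $\hat x$ have $s_i$ entries of magnitude $\alpha_i$ for $i=1,\dots,L$. Keep the $s_i$ fixed, and let $\alpha_1/\lambda\to0$ and $\alpha_{i+1}/\alpha_i\to0$.

Up to an error $o(\lambda)$ in $L^1(dt)$, $w(t)$ equals $\alpha_i$ times the indicator of the $i$-th group on $[\lambda/\alpha_{i-1},\lambda/\alpha_i)$, where $\alpha_0=\infty$, and vanishes after $\lambda/\alpha_L$. Therefore
$$\Gamma_0\to2s,\qquad \Gamma\to4\,\mathbb E\Big(\sum_i\sqrt{s_i}\,(g_i)_+\Big)^2=2s+\frac2\pi\sum_{i\ne j}\sqrt{s_is_j}.$$
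If every $s_i=1$, the ratio of the two thresholds tends to $1+(s-1)/\pi$.

**Example 3 (decaying entries).** For $|\hat x_j|=\lambda j^{-p}$, $j\le s$, with $p>0$ fixed, we have $|I_\ell|\le2^{(\ell+1)/p}$, and $I_\ell$ is empty when $2^\ell>1+s^p$. Thus $\Gamma$ and $\Gamma_0$ are both of order $s$. For $|\hat x_j|=\lambda2^{-j}$, every entry has its own shell. Then $\Gamma$ is of order $s^2$, while $\Gamma_0\le8s$.

## 6 Conclusion

SBBP recovers sparse vectors from far fewer inequalities than are needed to make the feasible point unique. The number it needs is governed by $\Gamma$, which grows with the spread of the magnitudes. The number needed by the bilevel problem is governed by $\Gamma_0$, which does not.

Several cases remain open. The matching lower bound for each individual signal is proved only under Assumption 3; outside it we have the upper bound of Theorem 3 and the worst-case bound of Theorem 4. The exact projective stepsize of [1] can take much longer steps and is not covered. Neither are noisy right-hand sides.

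## Appendix A Proofs for Section 3

### Proof of Lemma 1

(a) The row norms lie between the extreme singular values of $A$. Hence the singular values of $\hat A$ lie in $[\theta^{-1},\theta]$, where $\theta=(1+\epsilon)/(1-\epsilon)$.

If $\rho_k\ne0$, it follows that $Q_k/\tau\in[\theta^{-2},\theta^2]$. For each of the three rules we then have $t_k/\bar t_k\in[\theta^{-2},\theta^2]$. So (6) holds with
$$\omega_{k,i}=\frac{nt_k}{\bar t_k\|a_i\|^2}\in\left[\frac{(1-\epsilon)^2}{(1+\epsilon)^4},\frac{(1+\epsilon)^2}{(1-\epsilon)^4}\right]\subseteq[1-7\epsilon,1+7\epsilon].$$
If $\rho_k=0$, take $\omega_{k,i}=1$.

(b) Since $\|z_k-x_k\|_\infty\le\lambda$, the sequence $z_k$ is bounded. Since $A^T$ is injective, $y_k$ is bounded and so increases to a limit $y_\infty$. By continuity $\mathcal S_\lambda(-A^Ty_\infty)=\hat x$, which gives (3). ∎

### Proof of Proposition 1

(a) We have $\int\langle g,w\rangle_+\ge(\int\langle g,w\rangle)_+$, with equality exactly when $\langle g,w(t)\rangle$ does not change sign. If the magnitudes are equal, all $w(t)$ are parallel and equality holds.

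If $|\hat x_i|\ne|\hat x_j|$, then $w_i/w_j$ is not constant. A sign change then occurs for a nonempty open set of $g$, so $\Gamma>\Gamma_0$. Finally, $|\hat z_j|\ge\lambda$ gives $\Gamma_0\ge2s$.

(b) Let $W=\int_0^\infty\|w\|\,dt$. The inequalities of Jensen and Minkowski give $\frac2\pi W^2\le\lambda^2\Gamma\le2W^2$.

Put $\theta_j=1+\lambda/|\hat x_j|=|\hat z_j|/|\hat x_j|$. Then $w_j(t)\le|\hat x_j|e^{1-t/\theta_j}$ and $2^\ell\|\hat x_{I_\ell}\|\le\Lambda_\ell$. Hence, for $R\ge0$ and $j\in I_\ell$,

$$\int_{R2^\ell}^\infty\|w_{I_\ell}\|\,dt\le2e^{1-R/2}\Lambda_\ell,\qquad \int_{R2^\ell}^\infty w_j\,dt\le e^{1-R/2}|\hat z_j|. \tag{7}$$

Taking $R=0$ gives $W\le2e\Lambda$.

For $t\in[2^{\ell-1},2^\ell]$ and $j\in I_\ell$, we have $w_j(t)\ge|\hat x_j|/e\ge|\hat z_j|/(e2^{\ell+1})$. Integrating over these intervals gives $W\ge\Lambda/(4e)$.

The last assertion holds because $\lambda\le|\hat z_j|\le2\lambda$ when $\lambda\ge\|\hat x\|_\infty$. ∎

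## Appendix B Proofs for Section 4

Until the end of the proof of Theorem 1, Assumptions 1–3 hold and $n$ is large. By changing the signs of columns, we may assume $\hat x_S>0$. Put
$$M=\max\{m,s,\log n\}=n^{o(1)},\qquad R_\pm=\frac{\lambda}{\sqrt{2\log n\mp9\log M}},\qquad \kappa=\sqrt{N\log(es)}.$$
By (F1) and (F2), w.h.p.

$$\text{the singular values of }A\text{ lie in }\sqrt n\,[1-n^{-1/3},1+n^{-1/3}],\ \text{ and its columns have norm at most }3\sqrt M. \tag{8}$$

The *restricted run* $\tilde y_k$ is defined by (5), with the same blocks and stepsize rule. The point $x_k$ is replaced by the vector that equals $\mathcal S_\lambda(\tilde z_k)$ on $S$ and zero elsewhere, where $\tilde z_k=-A_S^T\tilde y_k$. This run is a function of $A_S$, $AA^T$ and the blocks. By induction,

$$\|A_{S^c}^T\tilde y_l\|_\infty\le\lambda\ \text{ for all }l<k\quad\Longrightarrow\quad y_l=\tilde y_l\ \text{ for all }l\le k. \tag{9}$$

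### Three auxiliary lemmas

**Lemma 2.** The following hold w.h.p.

(a) Every $y\in\mathbb R^m$ with $\|A_{S^c}^Ty\|_\infty\le\lambda$ satisfies $\|y\|\le R_+$.

(b) For every $k$ with $\|\tilde y_k\|\le R_-$, we have $\|A_{S^c}^T\tilde y_k\|_\infty\le\lambda$.

*Proof.* (a) Let $r^2=2\log n-8\log M$. A standard Gaussian variable exceeds $r$ with probability at least $ce^{-r^2/2}/r\ge cM^3/n$. So for a fixed unit vector $u$,
$$\mathbb P(\|A_{S^c}^Tu\|_\infty\le r)\le e^{-cM^3}.$$
Take a union bound over an $M^{-2}$-net of size at most $(3M^2)^m$, and use (8). W.h.p. every unit vector $u$ satisfies $\|A_{S^c}^Tu\|_\infty\ge r-3M^{-3/2}\ge\lambda/R_+$.

(b) Condition on $A_S$, $A_{S^c}A_{S^c}^T$ and the blocks. This fixes the restricted run and $\|A\|$, and we may assume $\|A\|\le(1+n^{-1/3})\sqrt n$.

The conditional law of $A_{S^c}$ is invariant under right multiplication by orthogonal matrices. Hence $A_{S^c}^T\tilde y_k$ is uniform on a sphere in $\mathbb R^{n-s}$ of radius at most $\|A\|\|\tilde y_k\|$. With $r^2=2\log n+8\log M$, (F4) gives
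$$\mathbb P\big(\|A_{S^c}^T\tilde y_k\|_\infty>r\|\tilde y_k\|\big)\le2n\exp\Big(-\frac{(n-s)r^2}{2\|A\|^2}\Big)\le3M^{-4}.$$

By monotonicity, $\|\tilde y_k-\tilde y_l\|\le\big|\|\tilde y_k\|_1-\|\tilde y_l\|_1\big|$. The terms with $\|\tilde y_k\|\le R_-$ have $\ell_1$-norm at most $\sqrt mR_-$. Therefore at most $M^{5/2}+1$ of them form an $R_-M^{-2}$-net of all of them.

A union bound over this net, together with (8), shows that w.h.p. all these terms satisfy $\|A_{S^c}^T\tilde y_k\|_\infty\le(r+3M^{-3/2})R_-\le\lambda$. ∎

**Lemma 3.** Let $\delta=\sup_{\|v\|=1}\|\frac2mA_S^T(A_Sv)_+-v\|$. If $s\le m$, then $\mathbb E\delta\le C\sqrt{s/m}$.

*Proof.* For unit vectors $u,v\in\mathbb R^S$, let $f_{u,v}(g)=2\langle g,u\rangle\langle g,v\rangle_+$. Its Gaussian mean is $\langle u,v\rangle$. So $\delta$ is the supremum of the centered empirical means of the $f_{u,v}$ over the rows of $A_S$.

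The subexponential norm of $f_{u,v}$ is at most $C$, and that of $f_{u,v}-f_{u',v'}$ is at most $C(\|u-u'\|+\|v-v'\|)$. Chain along $2^{-q}$-nets of the pairs $(u,v)$, $q\ge1$, of size at most $e^{Csq}$. By Bernstein's inequality, level $q$ contributes at most $C2^{-q}(\sqrt{sq/m}+sq/m)$ in expectation. Summing over $q$ proves the claim. ∎

For $\zeta\in\mathbb R^S$, put $h(\zeta)=\mathcal S_\lambda(\zeta)-\hat x_S$. The path $\bar\zeta(t)=\int_0^tw$ satisfies $\bar\zeta'=-h(\bar\zeta)=w$ and increases to $\hat z$. Its time scale $1+\lambda/|\hat x|_{\min}$ can be arbitrarily large, so we need a stability estimate that does not depend on time.

**Lemma 4.** For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Let $\zeta:[0,T]\to\mathbb R^S$ be Lipschitz, with $\zeta(0)=0$ and $\zeta'=-h(\zeta)+f$. Put $E=\int_0^T\|f\|\,dt$. Then:

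(a) $\|\zeta(t)-\bar\zeta(t)\|\le E$ on $[0,T]$;

(b) $\int_0^T\|h(\zeta)+w\|\,dt\le\epsilon\Lambda+C_\epsilon\kappa E$;

(c) $\int_T^\infty\|w\|\,dt\le\epsilon\Lambda+C_\epsilon\sqrt N\,\|\hat z-\bar\zeta(T)\|$.

*Proof.* All derivatives are taken almost everywhere. For $I\subseteq S$, let $E_I=\int_0^T\|f_I\|\,dt$. Each $h_j$ is a nondecreasing function of $\zeta_j$ alone, so
$$\|\zeta_I-\bar\zeta_I\|'\le\|f_I\|,\qquad |\zeta_j-\bar\zeta_j|'\le-|h_j(\zeta)+w_j|+|f_j|.$$
Integration gives

$$\|\zeta_I-\bar\zeta_I\|\le E_I,\qquad \int_0^T|h_j(\zeta)+w_j|\,dt\le E_{\{j\}}. \tag{10}$$

This proves (a). We prove (b) in three steps.

*Overshoot.* Write $h(\zeta)=\phi-v$, where
$$\phi=\zeta-P_B\zeta,\qquad B=\prod_{j\in S}[-\lambda,\hat z_j],\qquad d=(\hat z-\zeta)_+,\qquad v=\min\{\hat x_S,d\},$$
and $P_B$ is the orthogonal projection. Since $\phi_jv_j\le0$, we have
$$(\tfrac12\|\phi\|^2)'=\langle\phi,\zeta'\rangle\le-\|\phi\|^2+\|\phi\|\|f\|.$$
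As $\phi(0)=0$, this gives $\int_0^T\|\phi\|\,dt\le E$.

Both $\phi_j$ and $-v_j$ are nondecreasing in $\zeta_j$, and at $\bar\zeta_j$ they equal $0$ and $-w_j$. Therefore $|v_j-w_j|\le\min\{\hat x_j,|h_j(\zeta)+w_j|\}$.

*Early times.* Fix $R\ge1$ and a nonempty shell $I=I_\ell$, and put $T'=R2^\ell$. By Cauchy–Schwarz and (10),

$$\int_0^{\min\{T,T'\}}\|v_I-w_I\|\,dt\le\Big(T'\sum_{j\in I}\hat x_jE_{\{j\}}\Big)^{1/2}\le(R\Lambda_\ell E_I)^{1/2}. \tag{11}$$

*Late times.* Suppose $T>T'$. We have $d_j'\le-|h_j(\zeta)|\mathbf 1_{\{d_j>0\}}+|f_j|\le-v_j+|f_j|$. We claim that there is a monotone norm $V$ on $\mathbb R^I$ with

$$V(\cdot)\le\sqrt{\log(es)}\,\|\cdot\|,\qquad V(\hat z_I)\le2\Lambda_\ell,\qquad V(d_I)'\le-\tfrac13\|v_I\|+\sqrt{\log(es)}\,\|f_I\|. \tag{12}$$

If $\ell=0$, then $\hat x_j>\lambda$ on $I$, which gives $|h_j(\zeta)|\ge d_j/3$. Since $v\le d$, the Euclidean norm satisfies (12).

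If $\ell\ge1$, take the Lorentz norm
$$V(u)=\sum_{k\ge1}(\sqrt k-\sqrt{k-1})\,|u|_{(k)}=\int_0^\infty\|\mathbf 1_{\{|u|>r\}}\|\,dr,$$
where $|u|_{(k)}$ is the $k$-th largest magnitude. The first expression gives $V(u)\le\sqrt{\log(es)}\|u\|$, and the second gives $V(u)\ge\|u\|$. Also $V(\hat z_I)\le2\lambda\sqrt{|I|}\le2\Lambda_\ell$.

Let $a=\min_{j\in I}\hat x_j$. On this shell $\hat x_j\le3a$, so $v_I/3\le\min\{a,d_I\}\le v_I$. On nonnegative vectors, $V$ is a maximum of linear forms indexed by orderings. Hence $V(d_I)'$ can be computed almost everywhere using any decreasing ordering of $d_I$. Such an ordering also sorts $\min\{a,d_I\}$. Thus
$$V(d_I)'\le-V(\min\{a,d_I\})+V(f_I),$$
which proves (12).

By (7), (10) and (12), $V(d_I(T'))\le2e^{1-R/2}\Lambda_\ell+\sqrt{\log(es)}\,E_I$. Integrating the last inequality of (12), and using (7) for $w_I$, we get

$$\int_{T'}^T\|v_I-w_I\|\,dt\le Ce^{-R/2}\Lambda_\ell+C\sqrt{\log(es)}\,E_I. \tag{13}$$

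Now sum (11) and (13) over the shells, using $\sum_\ell E_{I_\ell}\le\sqrt NE$. This yields
$$\int_0^T\|h(\zeta)+w\|\,dt\le(R\Lambda\sqrt NE)^{1/2}+Ce^{-R/2}\Lambda+C\kappa E.$$
Choosing $R$ large in terms of $\epsilon$ and applying Young's inequality proves (b).

For (c), note that $\int_T^\infty w_j^2\,dt\le\hat x_j(\hat z_j-\bar\zeta_j(T))$. On each shell, use Cauchy–Schwarz before time $R2^\ell$ and (7) after it. Summing gives
$$\int_T^\infty\|w\|\,dt\le\big(R\Lambda\sqrt N\|\hat z-\bar\zeta(T)\|\big)^{1/2}+Ce^{-R/2}\Lambda,$$
and (c) follows in the same way. ∎

### Proof of Theorem 2

Suppose $m\le(1-\varepsilon)2\Gamma_0\log n$. Since $\Gamma_0\log n\to\infty$, Chebyshev's inequality gives w.h.p.
$$\|(-A_S\hat z)_+\|^2\le(1-\varepsilon/2)\,\|\hat z\|^2\,\Gamma_0\log n.$$
If $y$ satisfied (3), Lemma 2(a) would give
$$\|\hat z\|^2=\langle y,-A_S\hat z\rangle\le R_+\|(-A_S\hat z)_+\|\le\sqrt{1-\varepsilon/2+o(1)}\;\|\hat z\|^2,$$
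which is impossible.

Suppose $m\ge(1+\varepsilon)2\Gamma_0\log n$. Then $\delta\to0$ in probability by Lemma 3, and $\|(A_Sv)_+\|^2\ge(1-\delta)m\|v\|^2/2$ for all $v$. Thus $\frac12\|(A_Sv)_+\|^2+\langle\hat z,v\rangle$ has a minimizer $v$, which we choose as a function of $A_S$.

The vector $y=(A_Sv)_+$ satisfies $-A_S^Ty=\hat z$ and $\|y\|^2=-\langle\hat z,v\rangle\le\|\hat z\|\|v\|$. Therefore, w.h.p.,
$$\|y\|^2\le\frac{2\|\hat z\|^2}{(1-\delta)m}\le\frac{\lambda^2}{(2+\varepsilon)\log n}.$$
Since $y$ is independent of $A_{S^c}$, the last condition of (3) fails with conditional probability at most $2n^{-\varepsilon/2}$. ∎

### Proof of Theorem 1

If $m<s\log n$, we are in case (b), and the claim follows from $\Gamma_0\ge2s$, Theorem 2 and Lemma 1(b). Passing to subsequences, we may therefore assume $m\ge s\log n$, so that $M=m$.

By (F1), Lemma 3 and Assumption 3, w.h.p. we have (8), $\|A_S\|\le2\sqrt m$ and $\kappa\delta=o(1)$. Fix such an $A$. Expectations in Steps 1 and 2 are over the blocks.

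**Step 1: averaging the blocks.** Choose deterministic indices $0=k_0<k_1<\cdots$ such that
$$\nu_p=\sum_{k_p\le k<k_{p+1}}\eta_k\in[n^{-1/2},2n^{-1/2}].$$
Put $T_p=\sum_{q<p}\nu_q$ and $H_p=h(\tilde z_{k_p})$.

By (6), $\|\tilde z_{k+1}-\tilde z_k\|\le16m\eta_k\|h(\tilde z_k)\|$. Since $h$ is 1-Lipschitz, the discrete Gronwall inequality gives, for $k_p\le k\le k_{p+1}$,

$$\|h(\tilde z_k)-H_p\|\le\|\tilde z_k-\tilde z_{k_p}\|\le(e^{16m\nu_p}-1)\|H_p\|\le n^{-1/3}\|H_p\|. \tag{14}$$

The weights
$$\pi_{p,i}=\frac m{\tau\nu_p}\sum_{k_p\le k<k_{p+1}}\eta_k\mathbf 1_{\{i\in J_k\}}$$
have mean 1 and variance at most $m/(2n\nu_p)\le mn^{-1/2}$. Set $\xi_p=4\max_i|\pi_{p,i}-1|+n^{-1/4}$. Then $\xi_p$ is independent of $H_p$, and $\mathbb E\xi_p\le(4m+1)n^{-1/4}\le n^{-1/5}$.

Sum (6) over $k_p\le k<k_{p+1}$. Replacing $\omega_{k,i}$ by 1 and $h(\tilde z_k)$ by $H_p$ changes the sum by at most $C\nu_p\sqrt m\,n^{-1/3}\|H_p\|$. The modified sum is $\frac{2\nu_p}m\pi_p\circ(A_SH_p)_+$. Hence

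$$\Big\|\tilde y_{k_{p+1}}-\tilde y_{k_p}-\frac{2\nu_p}m(A_SH_p)_+\Big\|\le\frac{\xi_p\nu_p\|H_p\|}{\sqrt m}. \tag{15}$$

**Step 2: the limit of the restricted run.** Let $\zeta$ be the piecewise linear path with $\zeta(T_p)=\tilde z_{k_p}$. On $[T_p,T_{p+1}]$, (14), (15) and the definition of $\delta$ give
$$\|h(\zeta)-H_p\|\le n^{-1/3}\|H_p\|,\qquad \zeta'=-h(\zeta)+f,\qquad \|f\|\le(\delta+3\xi_p)\|H_p\|.$$

Define
$$L_P=\sum_{p<P}\nu_p\|H_p\|,\qquad \mathcal E_P=\sum_{p<P}(\delta+3\xi_p)\nu_p\|H_p\|.$$
Both take finitely many values, so they are integrable. Lemma 4(b) with $\epsilon=1$ and the bound $\int_0^\infty\|w\|\le2e\Lambda$ give the first inequality below, and independence gives the second:
$$L_P\le2\int_0^{T_P}\|h(\zeta)\|\,dt\le C\Lambda+C\kappa\mathcal E_P,\qquad \mathbb E\mathcal E_P\le(\delta+3n^{-1/5})\,\mathbb EL_P.$$

Since $\kappa(\delta+3n^{-1/5})=o(1)$, we obtain $\mathbb EL_\infty\le C\Lambda$ and $\kappa\,\mathbb E\mathcal E_\infty=o(\Lambda)$. By Markov's inequality and Lemma 4(b), w.h.p.

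$$L_\infty<\infty,\qquad \kappa\mathcal E_\infty=o(\Lambda),\qquad \int_0^\infty\|h(\zeta)+w\|\,dt=o(\Lambda). \tag{16}$$

Let $\bar y=\frac2m\int_0^\infty(-A_Sw(t))_+\,dt$. Summing (15) and using (16) gives, uniformly in $P$,

$$\sqrt m\,\|\tilde y_{k_P}-\bar y\|\le4\int_{T_P}^\infty\|w\|\,dt+o(\Lambda). \tag{17}$$

Under the unconditioned law of $A$, the variables $m\bar y_i$ are independent and identically distributed. Their second moment is $\lambda^2\Gamma$, and their fourth moment is at most $C\Lambda^4$ by Minkowski's inequality. By Chebyshev's inequality and Proposition 1(b), w.h.p.

$$\|\bar y\|=(1+o(1))\,\lambda\sqrt{\Gamma/m}. \tag{18}$$

In particular, the term $o(\Lambda)$ in (17) is $o(\sqrt m\|\bar y\|)$. We now work on the event where (16)–(18) and Lemma 2 hold.

**Step 3: proof of (a).** By monotonicity, (17) and (18), we have $\|\tilde y_k\|\le(1+o(1))\lambda\sqrt{\Gamma/m}\le R_-$ for all $k$. By Lemma 2(b) and (9), SBBP coincides with the restricted run, and its iterates are supported in $S$.

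The multipliers are bounded and monotone, so $x_k$ converges. Since $L_\infty<\infty$ and $\nu_p\ge n^{-1/2}$, we have $H_p\to0$. So the limit is $\hat x$.

**Step 4: proof of (b).** Now $\|\bar y\|\ge(1+\varepsilon/3)R_-$. By (17), there is a first index $k^*$ with $\|\tilde y_{k^*}\|>R_-$. By Lemma 2(b) and (9), $y_{k^*}=\tilde y_{k^*}$.

We show that no $y\ge y_{k^*}$ satisfies (3). By Lemma 1(b), this proves the claim.

Suppose such a $y$ exists. Then $\|y\|\le R_+$ by Lemma 2(a). Both $y_{k^*}$ and $y-y_{k^*}$ are nonnegative, so
$$\|y-y_{k^*}\|^2\le\|y\|^2-\|y_{k^*}\|^2\le R_+^2-R_-^2\le CR_-^2\,\frac{\log m}{\log n}.$$
Since $mR_-^2\le\lambda^2\Gamma\le C\Lambda^2$, Assumption 3 gives
$$\|\hat z-\tilde z_{k^*}\|\le2\sqrt m\,\|y-y_{k^*}\|=o(\Lambda/\sqrt N).$$

Choose $P$ with $k_P<k^*\le k_{P+1}$. By Lemma 4(a) and (16),
$$\|\zeta(T_P)-\bar\zeta(T_P)\|\le\mathcal E_\infty=o(\Lambda/\sqrt N).$$
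In particular $\|H_P\|\le\|w(T_P)\|+\mathcal E_\infty\le2\Lambda$, and (14) gives $\|\tilde z_{k^*}-\zeta(T_P)\|\le2n^{-1/3}\Lambda$.

Combining these three estimates, $\|\hat z-\bar\zeta(T_P)\|=o(\Lambda/\sqrt N)$. Lemma 4(c) then gives $\int_{T_P}^\infty\|w\|\,dt=o(\Lambda)$. By (17),
$$\|\tilde y_{k_P}\|=(1+o(1))\|\bar y\|>R_-.$$
This contradicts $k_P<k^*$. ∎

### Proof of Theorem 3

**The event for $A$.** With the stated probability, the singular values of $A$ lie in $[0.99\sqrt n,1.01\sqrt n]$ and

$$\tfrac12\sqrt m\,\|v\|\le\|(Av)_+\|\le\|Av\|\le2\sqrt m\,\|v\|\quad\text{for all }2K\text{-sparse }v. \tag{19}$$

The singular value bounds and the upper bound in (19) follow from (F1) and a union bound over supports. For a fixed unit vector $v$, we have $\mathbb E\|(Av)_+\|^2=m/2$. So (F2) gives $\|(Av)_+\|\ge0.6\sqrt m$ with probability at least $1-e^{-cm}$. A union bound over $\frac1{20}$-nets of all supports gives the lower bound. Fix such an $A$.

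Let $\sigma$ be the first $k$ with $\|y_k\|>\lambda\sqrt K/(2\sqrt m)$, with $\sigma=\infty$ if there is none. For $k<\sigma$ and $|I|=K$, we have $\|A_I^Ty_k\|\le\lambda\sqrt K$. Hence $x_k$ has fewer than $K$ nonzero entries. Since $s\le\Gamma/2\le K$, the bounds (19) apply to $h_k=x_k-\hat x$ for $k<\sigma$.

**Descent.** Put $r_k=(Ah_k)_+$, $u_k=\frac{2\eta_k}\tau\mathbf 1_{J_k}\circ r_k$ and $D_k=D_\psi^{z_k}(x_k,\hat x)$. By (6), $y_{k+1}-y_k=\omega_k\circ u_k$ with $0.93\le\omega_{k,i}\le1.07$. Also $0\le u_k\le r_k/n$. The smoothness of $\psi^*$ gives

$$D_k-D_{k+1}\ge\langle\omega_k\circ u_k,r_k\rangle-\tfrac12\|A^T(\omega_k\circ u_k)\|^2\ge\tfrac13\langle u_k,r_k\rangle. \tag{20}$$

Since $D_0=\psi(\hat x)\le\Lambda^2/2$, it follows that $\sum_k\|u_k\|^2\le3\Lambda^2/(2n)$.

The conditional mean of $u_k$ given the past is $\bar u_k=2\eta_kr_k/m$. Consider the martingales
$$\sum_{l<k}(u_l-\bar u_l)\qquad\text{and}\qquad\sum_{l<k}\frac{\langle u_l-\bar u_l,r_l\rangle}{\|r_l\|},$$
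where here and below $0/0=0$. Both have second moments at most $3\Lambda^2/(2n)$. By Doob's inequality, with probability at least $1-3m/n$ both stay bounded by $\Lambda/\sqrt m$. If $\tau=m$, both vanish.

**Length of the path.** In (2), the $j$-th summand vanishes if $x_j\hat x_j>0$. Otherwise it is at most $2\lambda|\hat x_j|$, and $|x_j-\hat x_j|\ge|\hat x_j|$. Therefore

$$D_k\le\Big(\frac12+\frac{2\lambda}{|\hat x|_{\min}}\Big)\|h_k\|^2\qquad\text{and}\qquad D_k\le q(\|h_k\|), \tag{21}$$

where $q(r)=\frac{r^2}2+\sum_\ell2^{\ell+2}\min\{r^2,\|\hat x_{I_\ell}\|^2\}$.

The function $q$ is continuous and strictly increasing, and $q^{-1}(D_0)\le\Lambda$. As in Łojasiewicz's length argument,
$$\sum_k\frac{D_k-D_{k+1}}{\|h_k\|}\le\int_0^{D_0}\frac{dD}{q^{-1}(D)}\le\int_0^\Lambda\frac{q'(r)}r\,dr\le\Lambda+\sum_\ell2^{\ell+3}\|\hat x_{I_\ell}\|\le9\Lambda.$$
By (19) and (20), this gives $\sum_{l<\sigma}\langle u_l,r_l\rangle/\|r_l\|\le54\Lambda/\sqrt m$.

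Note that $\|\bar u_l\|=\langle\bar u_l,r_l\rangle/\|r_l\|$. On the martingale event, every finite $k\le\sigma$ therefore satisfies
$$\|y_k\|\le1.07\Big\|\sum_{l<k}u_l\Big\|\le1.07\Big(\sum_{l<k}\|\bar u_l\|+\frac\Lambda{\sqrt m}\Big)\le\frac{60\Lambda}{\sqrt m}.$$
For small $c_0$, Proposition 1(b) gives $120\Lambda\le\lambda\sqrt K$. Hence $\sigma=\infty$ on this event.

**Rate.** On $\{\sigma>k\}$, (19) and (20) show that the conditional mean of $D_k-D_{k+1}$ is at least $\eta_k\|h_k\|^2/6$. By (21),
$$\mathbb E[D_{k+1}\mathbf 1_{\{\sigma>k+1\}}]\le\Big(1-\frac{\eta_k}{3+12\lambda/|\hat x|_{\min}}\Big)\mathbb E[D_k\mathbf 1_{\{\sigma>k\}}].$$
Since $D_k$ is nonincreasing and $\sum_k\eta_k=\infty$, we have $D_k\to0$ almost surely on $\{\sigma=\infty\}$. Take $\Omega=\{\sigma=\infty,\ D_k\to0\}$ and use $\|h_k\|^2\le2D_k$. ∎

### Proof of Theorem 4

(a) Let $\hat x\in\Sigma_s$ and $\psi(\hat x+v)\le\psi(\hat x)$. The subgradient inequality gives $\langle\hat z,v_S\rangle+\lambda\|v_{S^c}\|_1\le0$. Since $\|\hat z\|_\infty\le2\lambda$, it follows that $\|v\|_1\le3\sqrt s\|v\|$. By symmetrization and contraction,
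$$\mathbb E\sup_{\|v\|=1,\ \|v\|_1\le3\sqrt s}\Big|\frac1m\sum_i(a_i^Tv)_+-\frac1{\sqrt{2\pi}}\Big|\le C\sqrt{\frac{s\log n}m}\to0.$$
Thus w.h.p. no such $v\ne0$ satisfies $Av\le0$.

(b) Put $\alpha=2\sqrt{\log n}$. W.h.p.
$$\max_{i,j}|A_{ij}|\le\alpha,\qquad \|A^Ty\|_\infty\ge\tfrac12\sqrt{\log n}\,\|y\|\quad\text{for all }y.$$
The first bound is a union bound. The second follows as in Lemma 2(a), with $r^2=\frac12\log n$ and a $\frac1n$-net: each of the at most $(3n)^{\sqrt n}$ net points fails with probability at most $\exp(-cn^{3/4}/\sqrt{\log n})$. Fix such an $A$; it has full row rank.

Suppose that every signal in $\Sigma_s$ is recovered with probability at least $3/4$. We use only signals with $\|\hat x\|_\infty\le\lambda/100$. Whenever such a signal is recovered, Lemma 1(b) gives
$$\|y_\infty\|_1\le U:=2.02\,\lambda\sqrt{m/\log n}.$$
Define $G(\hat x)=\lim_k\mathbb E\min\{\|y_k\|_1,U\}$. Then $G\le U$ and $G(0)=0$.

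For fixed blocks $J_0,\dots,J_{k-1}$, the vector $y_k$ depends continuously on $b$. This is clear for rule 3. Rule 2 with $\tau=1$ reduces to rule 3, because $Q_k=1$ at every step that moves. For rule 1, the map $\rho\mapsto\rho\|\rho\|^2/\|\hat A^T\rho\|^2$ extends continuously to zero.

Let $\hat x$ have fewer than $s$ nonzero entries, and let $\epsilon>0$. Choose $k$ with $\mathbb E\min\{\|y_k\|_1,U\}\ge G(\hat x)-\epsilon$. Choose an index $j$ outside the support and a sign $\varsigma$ with $\mathbb P(\varsigma z_{k,j}\le0)\ge1/2$.

Set $\hat x'=\hat x+\varsigma ae_j$ with $0<a\le\lambda/100$, and run the method for $\hat x'$ with the same blocks. There are finitely many block histories of length $k$. So for small $a$, we have $\|y_k'-y_k\|_1\le\epsilon$ on all of them.

With probability at least $1/4$, both $\varsigma z_{k,j}\le0$ and $\hat x'$ is recovered. On that event $\varsigma z'_{k,j}\le\alpha\epsilon$, while $\lim_l\varsigma z'_{l,j}>\lambda$. Monotonicity of the multipliers then gives
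$$U\ge\|y'_\infty\|_1=\|y'_k\|_1+\|y'_\infty-y'_k\|_1\ge\|y'_k\|_1+\lambda/\alpha-\epsilon.$$
Off that event, $\|y'_l\|_1$ is still nondecreasing in $l$. Hence
$$G(\hat x')\ge G(\hat x)+\frac{\lambda}{4\alpha}-3\epsilon.$$

Apply this step $s$ times starting from zero, and let $\epsilon\to0$. We obtain $s\lambda/(4\alpha)\le U$, that is, $s\le16.16\sqrt m$. This contradicts $m\le s^2/300$. ∎
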